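# Near-Optimal Random-Feature Covariate Balancing via Screened Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming estimator of the average treatment effect (ATE) can save memory by replacing each covariate vector with $d$ random features. Ren et al. (2026) bound the resulting error by $\mathcal O(d^{-1/4})$. We study how far this term can be lowered, in the worst case over bounded feature families and covariate dimensions, under strict overlap and time-invariant outcome regressions. A standard approximation argument gives $d^{-1/2}$, and balancing the features exactly does no better. For the bounded-coefficient function class that Ren et al. assume, this rate is nevertheless suboptimal. We construct signed weights with error $\mathcal O(\log\log d/\sqrt{d\log d})$, for every bounded feature family and any fixed $\gamma>0$, once the stream has $n\ge d^{1+\gamma}$ units. Conversely, when the features sample coordinates of a high-dimensional covariate, every estimator has worst-case error $\Omega(1/\sqrt{d\log d})$, however long the stream is. The optimal rate is thus determined up to a factor $\log\log d$. We also show that, with Gaussian Fourier features in high dimension, root-$n$ accuracy requires $\Omega(n)$ features.

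## 1. Introduction

Observational studies identify treatment effects by adjusting for the covariates that influence both treatment and outcome. Balancing methods do this by reweighting each treatment group to resemble the whole population. If the covariates are compressed first, some confounding may become invisible, and more units will not bring it back.

Streaming systems face this loss directly. The FCore method of Ren et al. (2026) maps each arriving covariate to $d$ random features and balances these features on a coreset. Its error bound contains a term $d^{-1/4}$ that decreases with neither the stream length nor the coreset size. Certifying accuracy $\varepsilon$ with that bound takes $d\asymp\varepsilon^{-4}$ features, and the stated memory bound becomes $\mathcal O(\varepsilon^{-6}\log n)$.

The approximation theory of random features suggests that the right rate is $d^{-1/2}$ (Rahimi & Recht, 2008). However, that theory concerns approximating a function, whereas the ATE is one number. The recorded features are also a random sample of all features, so the confounding they reveal says something about the confounding they miss.

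We show that $d$ features can be made as useful as roughly $d\log d$, and in general no more. Our estimator simulates accelerated gradient descent on the imbalance of *all* features, including those never drawn. The simulation can be far off in norm, but it is accurate along any fixed direction, which suffices for one number. Rare, influential features would destroy this accuracy, so they are screened out.

Our contributions, all for time-invariant outcome regressions under strict overlap, are the following. 1) For every bounded feature family and regressions with bounded coefficients, we attain error $\mathcal O(\log\log d/\sqrt{d\log d})$ when $n\ge d^{1+\gamma}$, even under treatment shift (Theorem 4.6). 2) For coordinate features in high dimension, we prove a lower bound $\Omega(1/\sqrt{d\log d})$ against all estimators (Theorem 5.2). 3) We show that exact balancing misses this gain, and that over the larger reproducing kernel Hilbert space (RKHS) ball the worst-case rate is $d^{-1/2}$ when $n\ge d$ (Propositions 4.2 and 5.1). 4) For Gaussian Fourier features in high dimension, we show that a feature coreset chosen without looking at outcomes must store $\Omega(\varepsilon^{-4}/\log n)$ feature values (Theorem 5.3).

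## 2. Related Work

**Balancing and random features.** Kernel balancing with full access to the covariates is studied by Kallus (2020) and Hirshberg et al. (2019). Rahimi & Recht (2008) prove the $d^{-1/2}$ approximation rate, and Bach (2017) gives spectral upper and lower bounds for approximation in the span of the features. Rudi & Rosasco (2017) show that $\mathcal O(\sqrt n\log n)$ features give excess prediction risk $\mathcal O(n^{-1/2})$. Melnychuk et al. (2024) bound the confounding induced by a given representation. The idea that randomly selected covariates are informative about omitted ones appears in Altonji et al. (2005).

The best dimension-free rate that we know from this literature is $d^{-1/2}$. Our upper bound goes below it, and our lower bounds are not limited to estimators that approximate the outcome regression.

**Estimating the unseen.** Good & Toulmin (1956) extrapolate from observed to unobserved species. Valiant & Valiant (2011), Orlitsky et al. (2016) and Wu & Yang (2019) show that such extrapolation gains a logarithmic factor. The proof of Theorem 5.2 adapts their moment-matching method, which Zeng et al. (2024) apply to the ATE with fully observed discrete covariates. Estimating polynomials of an unknown covariance operator underlies higher-order influence functions (Robins et al., 2008) and the estimators of Kong & Valiant (2018).

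Unlike species, features can be arbitrarily correlated, and we assume only that they are bounded. Our estimator combines Nesterov's (1983) method, random-feature preconditioning (Avron et al., 2017), and a relative of gradient clipping (Gorbunov et al., 2020). The new element is a nested screening scheme that preserves both acceleration and directional accuracy.

## 3. Problem Formulation and Notation

We observe independent units $(x_t,a_t,y_t)$, $t\in[n]$. The covariates $x_t\in\mathbb R^p$ have a common law. Given $x_t$, the treatment is $a_t\sim\mathrm{Ber}(\pi_t(x_t))$, where the $\pi_t$ are arbitrary deterministic functions with values in $[\eta,1-\eta]$. Given $(x_t,a_t)$, the outcome has mean $r_{a_t}(x_t)$ and variance at most one. Under ignorability and consistency, $\mathrm{ATE}=\mathbb E[r_1(x)-r_0(x)]$. This model allows treatment shift but not outcome shift.

**Function classes.** A *feature family* is a function $\psi(x;h)\in[-1,1]$ together with a law $\rho$ for $h$. Write $r_\alpha(x)=\mathbb E_h[\alpha(h)\psi(x;h)]$ and
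$$\mathcal F=\{r_\alpha:|\alpha|\le1\},\qquad \mathcal H=\{r_\alpha:\mathbb E_h\alpha^2\le1\}.$$
The class $\mathcal F$ is that of Assumption 4.1 in Ren et al. (2026), with radius one. The larger class $\mathcal H$ is the RKHS ball used in their proofs.

**Feature-based estimators.** Draw $h_1,\dots,h_d$ i.i.d. from $\rho$, independently of the stream, and put $\phi(x)=(\psi(x;h_i))_{i\le d}$. A *feature-based estimator* is any randomized function of $h_1,\dots,h_d$ and $(\phi(x_t),a_t,y_t)_{t\le n}$. Its *risk* is $\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|$, averaged over the stream and the features.

**Notation.** The expectation $\mathbb E_h$ is over a new $h\sim\rho$, with everything else fixed. The letters $c,C$ denote positive absolute constants, and $\ell=\ln d$.

## 4. Methodology

We describe the estimate of $\mathbb E\,r_1(x)$. The control mean is estimated symmetrically and subtracted.

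**Overview.** Half of the features are balanced by ridge weights, which also precondition the problem. The other half are used to extrapolate to the features that were never drawn.

### 4.1. Error Decomposition

Vectors are indexed by the treated units, with inner product $\langle f,g\rangle=n^{-1}\sum_{t:a_t=1}f_tg_t$. Let $\psi_h=(\psi(x_t;h))_{t:a_t=1}$, so that $\|\psi_h\|\le1$. A weight vector $w$ gives the estimate $\langle w,y\rangle$. Its *imbalance* on feature $h$ is
$$\iota_h(w)=\langle\psi_h,w\rangle-\frac1n\sum_{t=1}^n\psi(x_t;h).$$

**Lemma 4.1** (Decomposition). *Let $r_1=r_\alpha$ with $\mathbb E_h\alpha^2\le1$, and let $w$ be chosen without the outcomes. Then $\langle w,y\rangle-\mathbb E\,r_1(x)=e_{\rm bal}+e_{\rm noi}+e_{\rm sam}$, where*
$$e_{\rm bal}=\mathbb E_h[\alpha(h)\iota_h(w)],\qquad \mathbb Ee_{\rm noi}^2\le\frac{\mathbb E\|w\|^2}{n},\qquad \mathbb Ee_{\rm sam}^2\le\frac1n.$$

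*Proof.* Take $e_{\rm noi}=\langle w,y-r_1\rangle$ and $e_{\rm sam}=n^{-1}\sum_tr_1(x_t)-\mathbb E\,r_1(x)$. The outcome residuals are conditionally independent and centered, and $|r_1|\le1$. □

### 4.2. Covariate Balancing on the Recorded Features

For $m\le\min\{d,n\}$, let $w_0$ minimize
$$Q(w)=\|w\|^2+\sum_{i=1}^m\iota_{h_i}(w)^2.$$
We compare it with the unknown weights $w^*_t=1/\pi_t(x_t)$. These satisfy $\mathbb E\|w^*\|^2\le1/\eta$. Moreover, $\iota_h(w^*)$ is an average of the independent centered terms $(a_t/\pi_t(x_t)-1)\psi(x_t;h)$. Hence
$$\mathbb E\,\iota_h(w^*)^2\le\frac1{\eta n},\qquad \mathbb EQ(w_0)\le\mathbb EQ(w^*)\le\frac2\eta.\tag{1}$$
The argument of Rahimi & Recht (2008) now gives our baseline.

**Proposition 4.2** (Balancing rate). *If $r_0,r_1\in\mathcal H$ and $m=\min\{d,n\}$, the weights $w_0$ have risk at most $C/\sqrt{\eta m}$.*

*Proof.* Let $\Delta=r_1-m^{-1}\sum_{i\le m}\alpha(h_i)\psi(\cdot\,;h_i)$. Then $\mathbb E\Delta(x)^2\le1/m$ for every $x$, and
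$$e_{\rm bal}=\langle w_0,\Delta\rangle-\frac1n\sum_t\Delta(x_t)+\frac1m\sum_{i\le m}\alpha(h_i)\iota_{h_i}(w_0).$$
Cauchy–Schwarz gives $\mathbb E|e_{\rm bal}|\le(1+2\sqrt{\mathbb EQ(w_0)})/\sqrt m$. Apply (1) and Lemma 4.1. □

### 4.3. Screened Extrapolation

Fix $\gamma\in(0,1/8]$. Assume that $n\ge d^{1+\gamma}$ and that $d$ is sufficiently large in terms of $\gamma$ and $\eta$. Set
$$m=\Big\lceil\frac d2\Big\rceil,\quad \Lambda=\frac{60\ell}{d},\quad L=\Big\lfloor\frac{\gamma\ell}{6\ln\ell}\Big\rfloor,\quad b=\Big\lfloor\frac d{2L^2}\Big\rfloor,\quad \tau_j=\ell^{6j}d^{-1/4}.$$
Then $\ell^{6L}\le d^\gamma$, $\tau_L\le d^{-1/8}$ and $b\Lambda\ge1/\ell$.

**Preconditioning.** Let $\Sigma=\sum_{i\le m}\psi_{h_i}\otimes\psi_{h_i}$ and $R=(I+\Sigma)^{-1/2}$. We seek weights of the form $w_0+Rv$. Put $g_h=R\psi_h$, so that $\|g_h\|\le1$, and write
$$e_h(v)=\iota_h(w_0+Rv)=e_h(0)+\langle g_h,v\rangle.$$

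**Lemma 4.3** (Preconditioner). *The event $\mathcal E=\{\mathbb E_h[g_h\otimes g_h]\preceq\Lambda I\}$ has probability at least $1-d^{-2}$.*

*Proof.* See Appendix A. □

For the rest of this subsection, condition on the covariates, the treatments and the first $m$ features, and assume $\mathcal E$. Define
$$v^*=R^{-1}(w^*-w_0),\qquad D^2=Q(w^*)+L^2\Lambda^{-1}\mathbb E_he_h(v^*)^2.$$
Since $Q(w^*)=Q(w_0)+\|v^*\|^2$, both $\|w_0\|^2$ and $\|v^*\|^2$ are at most $Q(w^*)$.

**Ideal iteration.** Take nested sets of features $G_0\supseteq G_1\supseteq\cdots$, and let
$$f_j(v)=\frac1{2\Lambda}\mathbb E_h\big[\mathbf 1_{G_j}(h)\,e_h(v)^2\big].$$
Start from $u_0=z_0=0$. With $\kappa_j=2/(j+2)$, iterate
$$v_j=(1-\kappa_j)u_j+\kappa_jz_j,\qquad u_{j+1}=v_j-\nabla f_j(v_j),\qquad z_{j+1}=z_j-\kappa_j^{-1}\nabla f_j(v_j).\tag{2}$$
The objective changes at each step. Because it only decreases, Nesterov's argument still applies.

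**Lemma 4.4** (Acceleration under screening). *For any nested sets,*
$$\mathbb E_h\big[\mathbf 1_{G_{L-1}}(h)\,e_h(u_L)^2\big]\le4\Lambda D^2/L^2.$$
*Moreover, $\mathbb E_he_h(v)^2\le4\Lambda D^2$ for every $v\in\{u_j,v_j:j\le L\}$.*

*Proof.* Each $f_j$ is convex and $1$-smooth. Writing $\nabla=\nabla f_j(v_j)$, we get
$$\begin{aligned}f_j(u_{j+1})&\le f_j(v_j)-\tfrac12\|\nabla\|^2\\&\le(1-\kappa_j)f_j(u_j)+\kappa_jf_j(v^*)+\kappa_j\langle\nabla,z_j-v^*\rangle-\tfrac12\|\nabla\|^2\\&=(1-\kappa_j)f_j(u_j)+\kappa_jf_j(v^*)+\tfrac12\kappa_j^2\big(\|z_j-v^*\|^2-\|z_{j+1}-v^*\|^2\big).\end{aligned}$$
We have $\kappa_0=1$, $(1-\kappa_j)/\kappa_j^2\le\kappa_{j-1}^{-2}$, $0\le f_j\le f_{j-1}$ and $\sum_{j<L}\kappa_j^{-1}\le L^2$. Dividing by $\kappa_j^2$ and summing therefore gives
$$\tfrac14(j+1)^2f_{j-1}(u_j)+\tfrac12\|z_j-v^*\|^2\le\tfrac12D^2\qquad(1\le j\le L).$$
This proves the first claim. Since $u_{j+1}=(1-\kappa_j)u_j+\kappa_jz_{j+1}$, every iterate is a convex combination of the $z_j$ and lies within $D$ of $v^*$. The second claim follows from $\mathcal E$ and $\mathbb E_he_h(v^*)^2\le\Lambda D^2$. □

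**Sampled runs.** A *sampled run* performs (2), but replaces the gradient at step $j$ by
$$\frac1{b\Lambda}\sum_{h\in\text{batch}}\mathbf 1_{G_j}(h)\,e_h(\hat v_j)\,g_h,$$
computed from a new batch of $b$ features. Hats denote its iterates.

We choose the sets in order. Given $G_0,\dots,G_{j-1}$, perform a new $j$-step sampled run, called *pilot $j$*, and set
$$G_j=G_{j-1}\cap\{h:|e_h(\hat v_j^{\rm pilot})|\le2\tau_j\}.\tag{3}$$
Here $G_{-1}$ contains all features. No two runs share a batch.

For an independent sampled run, let $\xi_j=(\hat u_j-u_j,\hat z_j-z_j)$ and
$$p_j=\sup_{\|\theta\|\le1}\ \mathbb P\big(|\langle\theta,\xi_j\rangle|>\tau_j\ \big|\ G_0,\dots,G_{j-1}\big).$$

**Lemma 4.5** (Directional tracking). *For the sets (3), the following hold.*

*(a) $\mathbb Ep_j\le d^{-2}$ for all $j\le L$.*

*(b) $\mathbb E\rho(G_{L-1}^c)\le8\Lambda D^2\sqrt d+Ld^{-2}$.*

*(c) $(\mathbb E\|\hat u_L\|^2)^{1/2}\le2Dd^{\gamma/3}$.*

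*Proof.* See Appendix B. □

### 4.4. Overall Algorithm

**Algorithm 1** (Screened extrapolation, treated arm)

1. Compute $w_0$ and $R$ from the first $m$ features.
2. For $j=0,\dots,L-1$, run pilot $j$ and define $G_j$ by (3).
3. Perform one more sampled run of $L$ steps, and set $\hat w=w_0+R\hat u_L$.
4. Return $\langle\hat w,y\rangle$, clipped to $[-1,1]$.

**Complexity guarantee.** The runs use $bL(L+1)/2\le\lfloor d/2\rfloor$ features. Membership in $G_j$ is tested only for these features. All computed vectors lie in the span of $\psi_{h_1},\dots,\psi_{h_d}$. The algorithm therefore needs only their Gram matrix, the feature means and the products $\langle\psi_{h_i},y\rangle$. These come from $\mathcal O(d^2)$ running sums, which are collected in one pass and merged by addition.

**Main theoretical result.**

**Theorem 4.6** (Upper bound). *Let $\gamma\in(0,1/8]$, $d\ge d_0(\gamma,\eta)$ and $n\ge d^{1+\gamma}$. For every feature family and every stream as in Section 3 with $r_0,r_1\in\mathcal F$, Algorithm 1 applied to both arms satisfies*
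$$\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le\frac{C}{\gamma\sqrt\eta}\cdot\frac{\ln\ln d}{\sqrt{d\ln d}}.$$

*Proof.* By (1), $\mathbb ED^2\le3/\eta$. Work on $\mathcal E$ and put $G=G_{L-1}$. Then
$$e_{\rm bal}=\mathbb E_h[\alpha\mathbf 1_Ge_h(u_L)]+\mathbb E_h[\alpha\mathbf 1_{G^c}e_h(u_L)]+\big\langle\mathbb E_h[\alpha g_h],\hat u_L-u_L\big\rangle.$$
By Lemma 4.4, the first term has absolute value at most $2\sqrt\Lambda D/L$. Its expectation has the claimed order.

Since $|\alpha|\le1$, the second term is at most $2\sqrt\Lambda D\,\rho(G^c)^{1/2}$ in absolute value. By Cauchy–Schwarz and Lemma 4.5(b), its expectation is $\mathcal O(\ell d^{-3/4}/\eta)$.

The vector $\mathbb E_h[\alpha g_h]$ does not depend on any sampled run, and its norm is at most $\sqrt\Lambda$. By Lemma 4.5(a), the third term is at most $\sqrt\Lambda\,d^{-1/8}$ in absolute value, except with probability $d^{-2}$.

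Lemma 4.1, applied to $\hat w\mathbf 1_{\mathcal E}$, and Lemma 4.5(c) bound the noise and sampling errors by $\mathcal O(d^{\gamma/3}/\sqrt{\eta n})=\mathcal O(d^{-1/2-\gamma/6}/\sqrt\eta)$. Finally, clipping never increases the error, and it limits the contribution of the two exceptional events to $4d^{-2}$. For large $d$, the first term dominates. □

*Remark.* The constant $d_0$ is very large. The theorem concerns the optimal rate, and we claim no gain at practical values of $d$.

## 5. Lower Bounds

All our hard streams are i.i.d., with $\eta=1/3$, $r_0=0$ and outcomes in $\{\pm1\}$. We first use *coordinate features*: $x\in\{\pm1\}^p$, $\psi(x;h)=x_h$, and $h$ uniform on $[p]$.

**A latent-group model.** Choose a map $\chi:[p]\to[k]$, signs $\sigma\in\{\pm1\}^k$ and $0<\delta\le1/k$. Let $a$ be a fair bit. Given $a=1$, the vector $Z\in\{\pm1\}^k$ is uniform. Given $a=0$, it has density $1+\frac12\sin(k^{-1/2}\sum_gZ_g)$ relative to the uniform law. Set
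$$x_h=Z_{\chi(h)},\qquad r_1=\delta\sum_{g=1}^k\sigma_gZ_g.$$
Call the model *admissible* if every group $\chi^{-1}(g)$ has at least $\delta p$ elements. In that case $x$ determines $Z$, and the propensity lies in $[2/5,2/3]$. Also $r_1\in\mathcal F$, as is seen by taking $\alpha=\delta p\sigma_g/|\chi^{-1}(g)|$ on group $g$. Direct calculation gives
$$\mathrm{ATE}=\delta\mu_k\sum_g\sigma_g,\qquad \mu_k=\mathbb EZ_g=\tfrac14\sin(k^{-1/2})\cos^{k-1}(k^{-1/2})\ge\frac1{10\sqrt k}.\tag{4}$$
Let $O=\{\chi(h_i):i\le d\}$ be the set of recorded groups. The remaining bits are fair and independent among the treated, so
$$\mathbb E[y\mid\phi(x),a=1]=\delta\sum_{g\in O}\sigma_gZ_g.\tag{5}$$

**Proposition 5.1** (Two limits at $d^{-1/2}$). *Consider coordinate features with $p=2d$.*

*(a) There is a stream with $r_1\in\mathcal F$ for which the following holds for every draw of the features. If $W$ is any function of $\phi(x)$ with exact population balance, $\mathbb E[W\phi(x)\mid a=1]=\mathbb E\phi(x)$, then $\mathbb E[Wy\mid a=1]$ differs from the ATE by at least $1/(30\sqrt d)$.*

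*(b) For every $n$, every feature-based estimator has worst-case risk at least $1/(12\sqrt d)$ over $r_1\in\mathcal H$.*

*Proof.* (a) Take $k=p$, $\chi$ the identity, $\delta=1/k$ and all $\sigma_g=1$. By (5), $\mathbb E[Wy\mid a=1]=\mu_k|O|/k\le\mu_k/2$, while the ATE is $\mu_k$.

(b) Let $a$ be fair, and let $x_h=1$ for $h\ge2$. Give $x_1$ mean $0$ among the treated and mean $1/2$ among the controls. The regressions $r_1=\pm x_1/\sqrt p$ belong to $\mathcal H$ and give $\mathrm{ATE}=\pm1/(4\sqrt p)$. With probability at least $1/2$, coordinate $1$ is not drawn, and the two observed laws then coincide. The risk is therefore at least $1/(8\sqrt{2d})$. □

In (a), every function $W$ of the features leaves imbalance $\mu_k$ on each unrecorded coordinate. The gain in Theorem 4.6 therefore cannot be obtained by bounding the imbalance uniformly over $\mathcal F$. The next theorem limits that gain.

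**Theorem 5.2** (Lower bound). *Consider coordinate features with $d\ge C$ and $p\ge Cd\ln^2d$. For every $n$ and every feature-based estimator, some i.i.d. stream with $r_0,r_1\in\mathcal F$ and $\eta=1/3$ has*
$$\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge\frac{c}{\sqrt{d\,\ln\min\{d,\ 2+n/d\}}}\ \ge\ \frac c{\sqrt{d\ln d}}.$$

*Proof.* See Appendix C. □

Thus, for long streams with fixed $\eta\le1/3$, the number of features needed for risk $\varepsilon$ over $\mathcal F$, in the worst case over feature families, lies between
$$\Omega\!\left(\frac{1}{\varepsilon^2\log(1/\varepsilon)}\right)\quad\text{and}\quad\mathcal O\!\left(\frac{(\log\log(1/\varepsilon))^2}{\varepsilon^2\log(1/\varepsilon)}\right).$$

**Gaussian Fourier features.** FCore is implemented with the pairs $(\cos\omega_i^\top x,\sin\omega_i^\top x)$ for $d/2$ Gaussian frequencies. After rescaling $x$, we may take $\omega_i\sim\mathcal N(0,I_p)$. The corresponding class $\mathcal F$ has $h=(\omega,\text{a fair choice of cosine or sine})$.

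**Theorem 5.3** (Feature coresets). *Suppose an estimator sees these frequencies, all $n$ feature vectors and all treatments. Suppose it sees at most $N\le n$ outcomes, from units selected without looking at outcomes. In dimension $p=\lceil\sqrt{6Nd\ln(2n/N)}\rceil$, some i.i.d. stream with $r_0,r_1\in\mathcal F$ and $\eta=1/3$ has*
$$\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\ge c\,\big(Nd\ln(2n/N)\big)^{-1/4}.$$

*Proof.* See Appendix D. □

Taking $N=n$ shows that dimension-free root-$n$ accuracy requires $d=\Omega(n)$. FCore selects its coreset without using outcomes, so for dimension-free risk $\varepsilon$ it must store $Nd=\Omega(\varepsilon^{-4}/\log n)$ feature values. Proposition 4.2, applied to one random member of each pair, matches the first bound. Applied to the first $N\asymp d\asymp\varepsilon^{-2}$ units, it matches the second up to the logarithm.

## 6. Conclusion

For time-invariant regressions with bounded coefficients and long streams, the worst-case cost of keeping only $d$ bounded random features is $1/\sqrt{d\log d}$, up to a factor $\log\log d$. Exact balancing does not attain this rate. We have not removed the $\log\log d$ factor. The optimal rate for Gaussian Fourier features on very long streams also remains open, since Theorem 5.3 weakens as more outcomes are kept.

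## A. Proof of Lemma 4.3

We use Theorem 7.7.1 of Tropp (2015). Let $X_i$ be independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le1$. Let $V\succeq\sum_i\mathbb EX_i^2$ and $v=\|V\|$. Then, for $t\ge\sqrt v+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

Condition on the covariates and treatments. Let $K=\mathbb E_h[\psi_h\otimes\psi_h]$, whose trace is at most one. Put $B=(K+\Lambda I)^{-1/2}$ and $X_i=B(K-\psi_{h_i}\otimes\psi_{h_i})B$. Then
$$\lambda_{\max}(X_i)\le1,\qquad \mathbb EX_i^2\preceq\Lambda^{-1}BKB,\qquad BKB\preceq I,\qquad\operatorname{tr}(BKB)\le1/\Lambda.$$
Obtain $V$ by raising the top eigenvalue of $BKB$ to one and multiplying by $m/\Lambda$. Thus $v=m/\Lambda$ and $\operatorname{tr}V/v\le1+1/\Lambda$.

With $t=m/2$, the failure probability is at most $4(1+1/\Lambda)e^{-m\Lambda/10}\le d^{-2}$. Outside that event, $mK-\Sigma\preceq\frac m2(K+\Lambda I)$. Hence $K\preceq\Lambda I+\frac2m\Sigma\preceq\Lambda(I+\Sigma)$, and conjugating by $R$ proves the lemma. □

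## B. Proof of Lemma 4.5

**Step 1: A deterministic bound.** Since $\|w_0\|^2\le Q(0)\le d$, we have $|e_h(0)|\le1+\sqrt d\le d$. Let $B_j=d+\max\{\|\hat u_j\|,\|\hat z_j\|\}$. Then $|e_h(\hat v_j)|\le B_j$. Since $\kappa_j^{-1}\le L$ for $j<L$, we also have $B_{j+1}\le(1+L/\Lambda)B_j\le dB_j$. Therefore
$$|e_h(\hat v_j)|\le d^L\qquad(j<L).\tag{6}$$

**Step 2: The error recursion.** Fix $j<L$ and consider a sampled run whose batches are independent of the pilots. Let $N_j$ be its sampled gradient minus $\nabla f_j(\hat v_j)$. The Hessian of $f_j$ lies between $0$ and $I$. Subtracting the two iterations gives
$$\xi_{j+1}=T_j\xi_j-(N_j,\kappa_j^{-1}N_j),$$
where the linear map $T_j$ is determined by $G_j$ and $\|T_j\|\le2+\kappa_j^{-1}\le3L$. For $\|\theta\|\le1$, it follows that
$$\langle\theta,\xi_{j+1}\rangle=\langle T_j^\top\theta,\xi_j\rangle-2L\langle\theta',N_j\rangle\tag{7}$$
for a deterministic vector $\theta'$ with $\|\theta'\|\le1$.

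Given $G_0,\dots,G_{j-1}$, the error $\xi_j$ is independent of $G_j$. So, given $G_0,\dots,G_j$, the first term of (7) exceeds $3L\tau_j$ in absolute value with probability at most $p_j$.

**Step 3: Features missed by the screen.** Let
$$M=\{h\in G_j:|e_h(\hat v_j)|>4\tau_j\}.$$
By (3), $h\in M$ implies $|\langle g_h,\hat v_j-v_j\rangle|>\tau_j$ in the present run or in pilot $j$. This inner product tests $\xi_j$ against $((1-\kappa_j)g_h,\kappa_jg_h)$, which has norm at most one. Given $G_0,\dots,G_{j-1}$, each of the two events has probability at most $p_j$. Integrating over $h$ yields
$$\mathbb E\rho(M)\le2\,\mathbb Ep_j.\tag{8}$$

**Step 4: Concentration of one batch.** Condition on $G_j$ and $\hat v_j$, and define
$$X(h)=\mathbf 1_{G_j\setminus M}(h)\,e_h(\hat v_j)\langle g_h,\theta'\rangle.$$
Then $|X|\le4\tau_j$ and $\mathbb E_hX^2\le16\tau_j^2\Lambda$. Bernstein's inequality shows that, except with probability $2e^{-\ell^3}$,
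$$\frac1\Lambda\Big|\frac1b\sum_{h\in\text{batch}}X(h)-\mathbb E_hX\Big|\le6\tau_j\Big(\sqrt{\frac{\ell^3}{b\Lambda}}+\frac{\ell^3}{b\Lambda}\Big)\le12\ell^4\tau_j.$$
Suppose in addition that the batch avoids $M$ and that $\rho(M)\le d^{-L-2}$. By (6), the set $M$ then contributes at most $d^{-2}/\Lambda\le\tau_j$ to the exact gradient. Hence $|\langle\theta',N_j\rangle|\le13\ell^4\tau_j$. Outside the exceptional events, (7) is at most
$$3L\tau_j+26L\ell^4\tau_j\le\ell^6\tau_j=\tau_{j+1}$$
in absolute value.

The two additional conditions do not depend on $\theta$. By a union bound and Markov's inequality, they fail with probability at most $(b+d^{L+2})\mathbb E\rho(M)$. Using (8), we obtain
$$\mathbb Ep_{j+1}\le5d^{L+2}\,\mathbb Ep_j+2e^{-\ell^3},\qquad p_0=0.$$
Thus $\mathbb Ep_j\le2L(5d^{L+2})^Le^{-\ell^3}$ for $j\le L$. Since $L=o(\ell)$, this is at most $d^{-2}$ for large $d$, proving (a).

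**Step 5: Discarded mass.** If $h\notin G_{L-1}$, then for some $j<L$ either $|e_h(v_j)|>\tau_j$, or pilot $j$ errs by more than $\tau_j$ along $g_h$. Lemma 4.4, Markov's inequality and part (a) give
$$\mathbb E\rho(G_{L-1}^c)\le\sum_{j<L}\Big(\frac{4\Lambda D^2}{\tau_j^2}+d^{-2}\Big)\le8\Lambda D^2\sqrt d+Ld^{-2}.$$
This proves (b).

**Step 6: Size of the weights.** On $\mathcal E$, we have $\|\nabla f_j(v)\|^2\le\Lambda^{-1}\mathbb E_he_h(v)^2$. Given the past, the sampled gradient therefore has second moment at most
$$\Big(1+\frac1{b\Lambda}\Big)\frac{\mathbb E_he_h(\hat v_j)^2}{\Lambda}\le(1+\ell)\big(D+\|\hat v_j-v^*\|\big)^2.$$
Let $\nu_j=D+\max\{\mathbb E\|\hat u_j-v^*\|^2,\ \mathbb E\|\hat z_j-v^*\|^2\}^{1/2}$. Minkowski's inequality gives $\nu_{j+1}\le(1+L\sqrt{1+\ell})\nu_j\le\ell^2\nu_j$, and $\nu_0\le2D$. Hence $(\mathbb E\|\hat u_L\|^2)^{1/2}\le\nu_L\le2D\ell^{2L}\le2Dd^{\gamma/3}$, proving (c). □

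## C. Proof of Theorem 5.2

We build two priors on the latent-group model. Their signs are almost identically distributed on recorded groups, but have opposite majorities overall. Set
$$T=\min\{d,2+n/d\},\qquad J=\lceil3\log_2T\rceil,\qquad k=96Jd,\qquad\delta=\frac1{3200k}.$$

**Step 1: Matching moments.** Let $\mathcal S=\{1/4,1/2\}\cup\{j^2:j\in[J]\}$. For $s\in\mathcal S$, define the Lagrange weight $c_s=\prod_{s'\ne s}s'/(s'-s)$. Interpolation at zero gives
$$\sum_sc_s=1,\qquad\sum_sc_ss^i=0\quad(1\le i\le J+1).\tag{9}$$
Euler's product for the sine gives $|c_{1/4}|\le\pi$ and $|c_{1/2}|\le3$. For the other nodes,
$$|c_{j^2}|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\cdot\frac1{(4j^2-1)(2j^2-1)}\le\frac2{3j^4}.$$
Consequently $A=\sum_s|c_s|$ lies in $[1,7]$, and $\sum_s|c_s|s\le4$.

**Step 2: The priors.** For $\beta\in\{\pm1\}$, draw $s_1,\dots,s_k$ independently with $\mathbb P(s_g=s)=|c_s|/A$. Set $\sigma_g=\beta\operatorname{sign}(c_{s_g})$. Assign each coordinate independently to group $g$ with probability $q_g=s_g/\sum_{g'}s_{g'}$.

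By Markov's inequality, $\sum_gs_g\le400k$ with probability at least $0.99$. In that case every $q_g\ge2\delta$. By Chernoff's bound, the model is then admissible except with probability $ke^{-\delta p/4}$. This is at most $0.01$ when $p\ge Cd\ln^2d$.

The sum $\beta\sum_g\sigma_g$ has mean $k/A\ge k/7$ and variance at most $k$. For large $d$, it is at least $k/14$ with probability $0.99$. By (4), with probability at least $0.97$ the model is admissible and
$$\beta\cdot\mathrm{ATE}\ge c/\sqrt k.\tag{10}$$

**Step 3: Poissonization.** The law of $(Z,a)$ does not depend on $(\chi,\sigma)$. By (5), the observations depend on the model only through $\chi(h_1),\dots,\chi(h_d)$ and the signs of those groups.

Given the $s_g$, draw independent counts $N_g\sim\mathrm{Poi}(s_g/(12J))$. Their sum has mean at least $2d$, so it is below $d$ with probability at most $2/d$. List each group $g$ exactly $N_g$ times, in random order. Given the $s_g$ and its length, this list is i.i.d. from $(q_g)$. Its first entries can therefore serve as the groups of the distinct values among $h_1,\dots,h_d$.

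Up to total variation $2/d$, one procedure, the same for both priors, thus simulates all observations from
$$\big(N_g,\ \sigma_g\mathbf 1\{N_g\ge1\}\big)_{g\le k}.$$

**Step 4: Coupling the recorded signs.** The counts have the same law under both priors. Write $\lambda_s=s/(12J)\le J/12$. For one group, couple the priors with equal counts and maximal agreement of the signs. The probability that $N_g\ge1$ and the signs differ is
$$\frac1A\sum_{u\ge1}\Big|\sum_sc_s\frac{e^{-\lambda_s}\lambda_s^u}{u!}\Big|\le\frac1A\sum_{i\ge1}\frac{2^i}{i!}\Big|\sum_sc_s\lambda_s^i\Big|\le\sum_{i\ge J+2}\frac{(J/6)^i}{i!}\le2^{-J}.$$
The three inequalities use, respectively, the series $e^{-\lambda}\lambda^u/u!=\sum_{i\ge u}(-1)^{i-u}\binom iu\lambda^i/i!$, the identities (9), and $i!\ge(i/e)^i$. Couple all groups in this way and use the same random order. The number $U$ of recorded groups with different signs satisfies $\mathbb EU\le k2^{-J}$.

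If $T=d$, the two simulations coincide except with probability $k2^{-J}\le96J/d^2$.

Otherwise, $2^J\ge n/d$. For sign variables with means $\mu,\mu'\in[-1/2,1/2]$, bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}\le\tfrac43(\mu-\mu')^2.\tag{11}$$
Given the coupled variables and the features, the two regressions in (5) differ by $4\delta^2U$ in mean square. A unit is treated with probability $1/2$, so the divergence between the streams is at most $\frac83n\delta^2U$. By Pinsker's and Jensen's inequalities, their mean total variation distance is at most $2\delta\sqrt{nk2^{-J}}\le1/1600$.

In both cases, for large $d$, the observed laws under the two priors are within total variation $0.1$.

**Step 5: Conclusion.** Under one of the priors, $\beta\cdot\widehat{\mathrm{ATE}}\le0$ with probability at least $0.45$. With probability at least $0.42$, the model is also admissible and satisfies (10). The model is drawn independently of the features. Some fixed admissible model therefore has risk at least $0.42c/\sqrt k$, and $k=\mathcal O(d\ln T)$. □

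## D. Proof of Theorem 5.3

**Step 1: Two streams.** Let $a$ be fair. Among the treated, let $x\sim\mathcal N(0,I_p/p)$. Among the controls, give $x$ density $1+\frac12\operatorname{sign}(x_1)$ relative to that law. The propensity lies in $\{2/5,2/3\}$ almost surely. Take $r_1=\pm r$, where
$$r(x)=\tfrac12\mathbb E_\omega\big[\sin(\omega^\top\mathbf e_1)\sin(\omega^\top x)\big]=\tfrac12e^{-(1+\|x\|^2)/2}\sinh x_1$$
and $\mathbf e_1$ is the first coordinate vector. Then $r\in\mathcal F$ and $|r|\le1/2$. The two effects are $\pm\Delta$. With expectations under the treated law,
$$\Delta=\tfrac14\mathbb E|r(x)|\ge\frac{e^{-1/2}}8\,\mathbb E\big[e^{-\|x\|^2/2}|x_1|\big]\ge\frac1{8e\sqrt{\pi p}}\ge\frac1{40\sqrt p}.$$

**Step 2: Information in one outcome.** Let $\Pi$ project onto the span of the frequencies. Reveal the frequencies and all pairs $(\Pi x_t,a_t)$. These determine the features, and they have the same law under both signs.

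Among the treated, $x_\perp=x-\Pi x$ is symmetric and independent of $\Pi x$. Writing $\zeta=\mathbf e_1^\top\Pi x$, we obtain
$$\mathbb E[r(x)\mid\Pi x]=\tfrac12e^{-(1+\|\Pi x\|^2)/2}\sinh(\zeta)\;\mathbb E\big[e^{-\|x_\perp\|^2/2}\cosh(\mathbf e_1^\top x_\perp)\big].$$
Since $\cosh u\le e^{u^2/2}$ and $|\sinh u|\le|u|\cosh u$, this is at most $|\zeta|/2$ in absolute value. By (11), a selected treated outcome contributes divergence at most $\frac43\zeta_t^2$. Control outcomes contribute nothing, and we set $\zeta_t=0$ for them.

**Step 3: Selection.** Given $\Pi$, each treated $\zeta_t$ is centered Gaussian with variance $s^2=\|\Pi\mathbf e_1\|^2/p$. Rotation invariance gives $\mathbb Es^2\le d/(2p^2)$. Enlarge the selected set $S$ to size $N$. Jensen's inequality yields
$$\exp\Big(\frac1{4Ns^2}\,\mathbb E\Big[\sum_{t\in S}\zeta_t^2\,\Big|\,\Pi\Big]\Big)\le\frac1N\sum_{t=1}^n\mathbb E\big[e^{\zeta_t^2/(4s^2)}\mid\Pi\big]\le\frac{2n}N.$$
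The total divergence is therefore at most $\frac83Nd\ln(2n/N)/p^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The average risk over the two streams is thus at least $\Delta/2\ge1/(80\sqrt p)$, which is the stated bound. □
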